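# Learning Curves of Adaptive Markov Chain Monte Carlo for Well-Conditioned Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

An adaptive Markov chain Monte Carlo (MCMC) sampler improves as it learns about its target. We determine how fast this can happen, in the worst case over smooth, strongly log-concave targets in $m$ dimensions with a fixed bound on the condition number. Cost is the number $N$ of target evaluations; all other computation is unrestricted. Suppose that $N=\exp(m^\theta)$ with $0<\theta<1/2$. Then the best regeneration rate of a learned independence sampler is $\exp(-m^{1-2\theta+o(1)})$, and the best gradient-free sampler of any kind needs $m^{1-2\theta+o(1)}$ further evaluations for each fresh approximate draw. If $\theta>1/2$, a learned independence sampler regenerates at almost every iteration, and a hybrid sampler estimates bounded expectations essentially as well as $N$ independent draws. On this class, therefore, gradient-free adaptation removes the cost of dimension after $\exp(m^{1/2+o(1)})$ evaluations, and no adaptation rule does so sooner.

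KEY WORDS: Adaptive method; Independence sampler; Log-concavity; Metric entropy; Minimax bound; Query complexity; Regeneration.

## 1. INTRODUCTION

Markov chain Monte Carlo (MCMC) estimates an expectation $\mathbb E_\pi[g]$ by averaging $g$ along a chain with stationary distribution $\pi$. Its cost depends on the dimension $m$ and on how much is known about $\pi$. For smooth, strongly log-concave targets, a well-scaled random-walk Metropolis sampler spends of order $m$ density evaluations on each effectively independent draw (Roberts, Gelman, and Gilks 1997; Andrieu, Lee, Power, and Wang 2024). An independence sampler with proposal $\pi$ spends one. Adaptive methods try to pass from the first situation to the second by learning from the run.

Gilks, Roberts, and Sahu (1998) showed that, under moment conditions, a sampler may be redesigned at every regeneration time using its whole history. They also found that the usual splitting of the random-walk sampler regenerates exponentially rarely in high dimensions. They suggested the independence sampler as a way out, because its regeneration rate approaches 1 as its proposal approaches $\pi$. How much history this requires was left open.

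Later work has supplied other regenerative schemes (Sahu and Zhigljavsky 2003; Brockwell and Kadane 2005) and convergence theory without regeneration (Haario, Saksman, and Tamminen 2001; Roberts and Rosenthal 2007). Increasingly flexible independence proposals have also been developed (Holden, Hauge, and Holden 2009; Gabrié, Rotskoff, and Vanden-Eijnden 2022). This work does not determine how good the best adapted sampler can be after a run of given length.

Here we answer that question for well-conditioned log-concave targets, counting only evaluations of the target. After $N$ evaluations, performance is governed by

$$
\frac{m}{q^2},\qquad\text{where}\quad q=\frac{\log N}{\log m}. \tag{1}
$$

For $2\le q\le\sqrt m$, and up to powers of $\log m$, this is the exponent in the best regeneration rate of an independence sampler. It is also the least cost of a fresh approximate draw for any gradient-free sampler. Consequently, a run of polynomial length cannot remove either the exponentially small regeneration rate or the linear cost per draw. Both obstacles disappear when $\log N$ is about $\sqrt m$, long before the run could fill the state space.

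Several earlier results are related. Ge, Lee, and Lu (2020) and Chewi, de Dios Pont, Li, Lu, and Narayanan (2023) gave query lower bounds for normalizing constants and for a single draw. With gradients, a single draw needs only $m^{o(1)}$ queries (OpenAI 2026). Our bound for independence proposals holds even with gradients, so it separates learning a proposal from sampling. Pozza and Zanella (2024) showed that multiproposal random walks gain at most a squared logarithmic factor. Closest to our upper bounds is the work of Bizeul and Klartag (2025), who found the scale $\log N/\log m$ for regression of Lipschitz functions. Their matching bounds require Gaussian rates of polynomial approximation under the design measure. In our problem the measure itself is to be learned, and we assume no such approximation property.

Section 2 sets out the framework and the main theorems. Section 3 constructs samplers that attain the bounds, and Section 4 describes a target that is hard for all samplers. Section 5 discusses limitations. The proofs are in the Appendix.

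## 2. LEARNING: A FRAMEWORK FOR THE COST OF ADAPTATION

### 2.1 Targets and Learners

Fix $\kappa>1$. Let $\mathcal P$ be the class of densities $\pi\propto e^{-U}$ on $\mathbb R^m$ for which $U$ is twice continuously differentiable and

$$
U(0)=0,\qquad \nabla U(0)=0,\qquad \kappa^{-1}I\preceq\nabla^2U(x)\preceq\kappa I\quad\text{for all }x .
$$

Thus the mode is known, and scaling has already been settled to within a constant. Throughout, $c$ and $C$ are positive constants depending only on $\kappa$, whose values may change from line to line. All results are for $m\ge m_0(\kappa)$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $\gamma$ for a standard normal law, and $\mu(h)=\int h\,d\mu$.

A *learner with budget $N$* is a randomized measurable procedure that evaluates $U$ exactly at no more than $N$ points. Each point may depend on all earlier answers. We place no limit on memory or arithmetic. The first $N$ evaluations of any gradient-free adaptive MCMC run, pilot runs included, form a learner. The quantity $q$ is always given by (1).

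### 2.2 Regeneration and Fresh Draws

Suppose that a learner returns a proposal density $f$ and a splitting constant $a>0$. Put $w=e^{-U}/f$. The atom of Mykland, Tierney, and Yu (1995) for the independence sampler is

$$
s(x)=\min\{a/w(x),1\},\qquad \nu(dy)=f(y)\min\{w(y)/a,1\}\,dy .
$$

With $\lambda=a/\int e^{-U}$, its stationary regeneration rate is

$$
r(f,a)=\pi(s)\,\nu(\mathbb R^m)=\lambda^{-1}\Big(\int\min\{\lambda f,\pi\}\Big)^2. \tag{2}
$$

The stationary acceptance rate satisfies

$$
\alpha(f)=\iint\min\{\pi(x)f(y),\pi(y)f(x)\}\,dx\,dy\le\Big(\int\sqrt{f\pi}\Big)^2. \tag{3}
$$

No one-step atom of this sampler has a rate above $\alpha(f)$. Indeed, its measure $\nu$ cannot charge a point, so regeneration requires an accepted move.

To compare samplers of arbitrary form, let a learner with budget $N$ continue for at most $K$ further evaluations and then return a point. Let $Q$ be the conditional law of that point, given everything that happened in the learning phase. Define $K(N)$ to be the least $K$ for which some such procedure achieves

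$$
\Pr\big[\|Q-\pi\|_{\rm TV}\le 1/4\big]\ge 3/4\qquad\text{for every }\pi\in\mathcal P. \tag{4}
$$

For an adaptive chain, this is the time needed to mix afresh, given its history and current state. The chain may keep adapting during that time.

### 2.3 Theoretical Results

We begin with the regeneration rate.

**Theorem 1.** Let $2\le q\le m$.

a. There is a learner with budget $N$ whose output satisfies, for every $\pi\in\mathcal P$ and with probability at least $3/4$,

$$
D(\pi\|f)\le \frac{Cm}{q^2},\qquad r(f,a)\ge\exp\Big\{-C\Big(\frac m{q^2}+\frac{\sqrt m}{q}\Big)\Big\}.
$$

b. Suppose that $q\le\sqrt m$. For every learner with budget $N$, even if each evaluation also returns $\nabla U$ and $\nabla^2U$, there is a $\pi\in\mathcal P$ such that, with probability at least $3/4$,

$$
r(f,a)\le\alpha(f)\le C\exp\Big\{-\frac{c\,m}{q^2\log q}\Big\}.
$$

*Proof.* See the Appendix.

Thus a regeneration rate bounded away from zero requires $\log N$ to be at least of order $\sqrt{m\log m}$, and $\log N=\sqrt m\log m$ suffices. The rate can be made to tend to 1 whenever $\log N/(\sqrt m\log m)\to\infty$.

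Below this threshold the independence sampler is of little use, but the information gathered can still be exploited.

**Theorem 2.** For $2\le q\le\sqrt m$,

$$
\frac{c\,m}{q^2\log q}-1\ \le\ K(N)\ \le\ \frac{C\,m(\log m)^7}{q^2}.
$$

The upper bound remains true if $1/4$ and $3/4$ in (4) are replaced by $m^{-5}$ and $1-2e^{-m}$.

*Proof.* See the Appendix.

The same threshold governs ergodic averages. In the next result, $N$ includes the cost of adaptation and burn-in.

**Theorem 3.**

a. Suppose that $q\ge\sqrt m(\log m)^3$. There is a hybrid of a random-walk sampler and a learned independence sampler, using at most $N$ evaluations in total, whose ergodic average $\bar g$ satisfies

$$
N\,\mathbb E\big[(\bar g-\pi(g))^2\big]\le\operatorname{var}_\pi(g)+\frac{C}{\sqrt{\log m}}
$$

for all $\pi\in\mathcal P$ and all $g$ with $|g|\le1$.

b. Suppose that $2\le q\le\sqrt m$. If a learner with budget $N$ returns a probability measure $\hat\pi$ supported on its evaluation points, then

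$$
\sup_{\pi\in\mathcal P}\ \sup_{|g|\le1}\ N\,\mathbb E\big[(\hat\pi(g)-\pi(g))^2\big]\ge\frac{c\,m}{q^2\log q}-1 .
$$

*Proof.* See the Appendix.

## 3. CONSTRUCTING THE SAMPLERS

### 3.1 Learning the Target

It is natural to try approximating $U$ under a normal reference law. However, $\pi$ may be almost singular to every normal law, so we must also discover where the approximation has to be accurate. We do both by passing gradually from a point mass to $\pi$.

Let $X\sim\pi$, and let $Y_t$, $0\le t\le1$, be a Brownian bridge from $0$ to $X$. Write $\mu_t$ for the law of $Y_t$, and put $V(x)=U(x)-|x|^2/2$ and $\tau=1-t$. The conditional density of $X$ given $Y_t=y$ is

$$
\pi_{t,y}(x)\propto\exp\Big\{-V(x)-\frac{|x-y|^2}{2\tau}\Big\}.
$$

The process $Y$ is that of Föllmer (1985); see also Lehec (2013). It solves $dY_t=b_t(Y_t)\,dt+dB_t$ with $Y_0=0$, where

$$
b_t(y)=\int\frac{x-y}{\tau}\,\pi_{t,y}(dx)=-\pi_{t,y}(\nabla V). \tag{5}
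$$

The second equality is integration by parts. Primes and hats will mark the corresponding objects for other members of $\mathcal P$.

The drifts before time $t$ determine $\mu_t$, which is the measure under which $b_t$ must next be approximated. This recursion gives a finite approximation to $\mathcal P$. Random-walk output then selects one of its members.

**Theorem 4.** Let $160\le q\le m$ and $p=\lfloor q/8\rfloor$. Each of the following can be achieved by a learner with budget $N/m$, for every $\pi\in\mathcal P$ and with probability at least $1-2e^{-m}$.

a. The learner returns $\hat\pi\in\mathcal P$ with $D(\pi\|\hat\pi)\le Cm/q^2$.

b. Provided that

$$
\tau=3\kappa^2\lceil30\log m\rceil^2/p \tag{6}
$$

is at most $1/2$, the learner returns $\hat\pi\in\mathcal P$ such that, at $t=1-\tau$,

$$
D(\mu_t\|\hat\mu_t)+\mu_t(|b_t-\hat b_t|^2)\le Cm^{-20}. \tag{7}
$$

*Proof.* See the Appendix.

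Part b says that the target is known almost exactly once it has been blurred by noise of variance about $1/q$, apart from logarithms.

### 3.2 The Independence Sampler

For Theorem 1a, take $f=\hat\pi$ from Theorem 4a. Set $a=w(X')$, where $X'$ is one further draw obtained from the random-walk sampler.

### 3.3 A Two-Stage Sampler

For Theorem 2, use Theorem 4b. First draw $y$ from $\hat\mu_t$, which costs no evaluations. It remains to draw from $\pi_{t,y}$. Under the substitution $x=y+\tau\hat b_t(y)+\sqrt\tau z$, this density becomes

$$
\bar\pi(z)\propto e^{-|z|^2/2-\Psi(z)},\qquad
\Psi(z)=V\big(y+\tau\hat b_t(y)+\sqrt\tau z\big)+\sqrt\tau\,\hat b_t(y)\cdot z. \tag{8}
$$

The Hessian of $\Psi$ has norm at most $\kappa\tau$, and the learned drift cancels its mean gradient. Conditional distributions on random subspaces of dimension about $\tau^{-2}$ are therefore close to standard normal, and can be sampled cheaply by rejection. A Gibbs sampler on such subspaces needs about $m\tau^2$ updates, again apart from logarithms. This is the source of the rate $m/q^2$.

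### 3.4 A Hybrid Sampler

Above the threshold, the whole of (8) is close to standard normal. For Theorem 3a, let $f$ be the density of

$$
Y+\tau\hat b_t(Y)+\sqrt\tau\,\xi,\qquad Y\sim\hat\mu_t,\quad\xi\sim\gamma\ \text{ independently}. \tag{9}
$$

At each iteration, make a random-walk step with probability $1/m$. Otherwise make an independence step with proposal $f$. Whatever the learner returns, this kernel leaves $\pi$ exactly invariant. The random-walk steps release the chain from the rare regions where $f$ is too small.

## 4. EXAMPLE: A LEAST FAVORABLE TARGET

All three lower bounds use one random target, a version of the spherical spin glass of Crisanti and Sommers (1992). Let $2\le q\le\sqrt m$, and set

$$
\ell=\lceil20q\rceil,\qquad v=\frac{c_0\,m}{\ell^2\log\ell},
$$

where $c_0=c_0(\kappa)$ is small. Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,1/8]$ and equals 1 on $[1/4,\infty)$. Let $G$ be a tensor of order $\ell$ with independent standard normal entries, and define

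$$
\Phi(x)=\zeta\big(|x|/\sqrt m\big)\,(x/|x|)^{\otimes\ell},\qquad
V(x)=\sqrt v\,\langle G,\Phi(x)\rangle,\qquad U(x)=\tfrac12|x|^2+V(x). \tag{10}
$$

The choice of $v$ puts $\pi$ in $\mathcal P$ with high probability. The choice of $\ell$ ensures that $N$ evaluations reveal almost nothing about $V$ at a typical point.

When $v$ is large, most of the mass of $\pi$ lies where $V$ is near $-v$. This is $\sqrt v$ standard deviations below its mean. A proposal that does not know this region overlaps $\pi$ only by $e^{-cv}$. A sampler that searches for a new part of the region needs of order $v$ evaluations.

## 5. DISCUSSION

The route proposed by Gilks et al. (1998) does overcome dimension on $\mathcal P$, at a cost of $\exp(m^{1/2+o(1)})$ evaluations. No choice of proposal family or adaptation rule lowers that exponent. Before the threshold, a run of length $N$ improves on the random-walk cost of a fresh draw by a factor of $(\log N)^2$, up to powers of $\log m$.

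These are worst-case statements. A normal target, for example, is determined by $O(m^2)$ evaluations. The lower bounds show that rapid success of a learned proposal must come from structure beyond log-concavity and a bounded Hessian.

The upper bounds concern information. Our learners search an enormous finite family and are not offered as practical algorithms. The logarithmic gaps in Theorems 1 and 2 remain open, as does the dependence on $\kappa$. We also do not claim that Theorem 3b is sharp below the threshold, because the small bias allowed in Theorem 2 would matter in a very long average.

## APPENDIX: PROOFS

Norms of tensors are Euclidean unless marked as operator norms. We use three published results.

**F1** (Caffarelli 2000). If the negative log-density of a law on $\mathbb R^m$ has Hessian at least $\sigma^{-2}I$, then the law is a $\sigma$-Lipschitz image of $\gamma$. It therefore satisfies the Poincaré inequality with constant $\sigma^2$ and Gaussian concentration at scale $\sigma$. By integration by parts, its mean squared distance from its mode is at most $\sigma^2m$.

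**F2** (Andrieu et al. 2024, thms. 1 and 49). For $\pi\in\mathcal P$, the random-walk Metropolis kernel with proposal covariance $I/(\kappa m)$ has norm at most $1-c/m$ on centered functions in $L^2(\pi)$. Start it from $\mathrm N(0,\kappa^{-1}I)$, whose density relative to $\pi$ is at most $\kappa^m$. Then it is within $\varepsilon$ of $\pi$ in total variation after $Cm\log(m/\varepsilon)$ steps.

**F3** (Ascolani, Lavenant, and Zanella 2024). Suppose that the Hessian of the negative log-target lies between $\lambda_-I$ and $\lambda_+I$, with $\lambda_->0$. Then each step of the uniform random-scan Gibbs sampler with $M$ blocks multiplies the divergence $D(\cdot\|\text{target})$ by at most $1-\lambda_-/(\lambda_+M)$.

### Preliminary Results

The first lemma iterates the Poincaré inequality, a device familiar from higher-order concentration (Bobkov, Götze, and Sambale 2019).

**Lemma A.1.** For $\pi\in\mathcal P$ and $t<1$, the drift $b_t$ is $\kappa^2$-Lipschitz and $|b_t(y)|\le\kappa^2(\sqrt m+|y|)$. For each coordinate $i$ and each $k\ge1$,

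$$
|\nabla^kb_{t,i}(y)|^2\le\kappa^{k+3}(k!)^2\,\tau^{1-k}.
$$

*Proof.* The Hessian of $-\log\pi_{t,y}$ is at least $(\kappa^{-1}-1+\tau^{-1})I\succeq(\kappa\tau)^{-1}I$. Since $\nabla V$ is $\kappa$-Lipschitz, F1 gives $\operatorname{var}_{\pi_{t,y}}(e\cdot\nabla V)\le\kappa^3\tau$ for each unit vector $e$.

The density of $\pi_{t,y+\tau\theta}$ relative to $\pi_{t,y}$ has the form $\exp\{\theta\cdot x-\Lambda(\theta)\}$. For a symmetric tensor $A$ of order $k$, put

$$
P_A(x)=\big\langle A,\nabla_\theta^k\,e^{\theta\cdot x-\Lambda(\theta)}\big\rangle\big|_{\theta=0}.
$$

For $k\ge1$, this polynomial has mean zero under $\pi_{t,y}$, and $\partial_jP_A=kP_{A_j}$, where $A_j$ is the $j$th slice of $A$. For $k=0$, it is the constant $A$. The Poincaré inequality and induction give

$$
\pi_{t,y}(P_A^2)\le(k!)^2(\kappa\tau)^k|A|^2 .
$$

By (5),

$$
\langle A,\nabla^k(e\cdot b_t)(y)\rangle=-\tau^{-k}\operatorname{cov}_{\pi_{t,y}}(e\cdot\nabla V,P_A).
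$$

Cauchy–Schwarz gives the derivative bound. The case $k=1$, with $e$ arbitrary, gives the Lipschitz constant. Finally, $\pi_{t,0}$ has mode $0$, so $|b_t(0)|\le\kappa\sqrt{\kappa m}$. ∎

The next lemma transfers Hermite approximation through a Lipschitz map, as in Milman (2018), and extends it to higher derivatives.

**Lemma A.2.** Let $\mu=\mu_t$ for some member of $\mathcal P$, and let $p,k\ge1$ be integers. There is a subspace $E_k\subset L^2(\mu)$ of dimension at most $m^{2(p+k)}$ such that

$$
\operatorname{dist}^2(\varphi,E_k)\le(\kappa/p)^k\,\mu(|\nabla^k\varphi|^2)
$$

for every smooth $\varphi$ whose derivatives of orders $1,\dots,k$ are bounded.

*Proof.* The law $\mu$ is that of $tX+\sqrt{t\tau}\,\xi$. By F1 it is the law of $T(\Xi)$, where $\Xi$ is standard normal in $\mathbb R^{2m}$ and $T$ is $\sqrt\kappa$-Lipschitz. Truncating the Hermite expansion of $\varphi\circ T$ to degrees below $p$ leaves squared error at most $(\kappa/p)\mu(|\nabla\varphi|^2)$. Let $E_1$ consist of the conditional expectations, given $T(\Xi)$, of polynomials of degree below $p$. Conditioning does not increase the error, and $\dim E_1\le(2m+1)^{p-1}$.

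It follows that the linear map

$$
R:\nabla\varphi\mapsto\varphi-\operatorname{proj}_{E_1}\varphi
$$

is well defined and has squared norm at most $\kappa/p$. Extend it by continuity to the closure of these gradients in $L^2(\mu;\mathbb R^m)$, and by zero on the orthogonal complement. Set $E_{k+1}=E_1+R(E_k^m)$. Then

$$
\operatorname{dist}^2(\varphi,E_{k+1})\le\frac\kappa p\sum_{j=1}^m\operatorname{dist}^2(\partial_j\varphi,E_k),
\qquad \dim E_{k+1}\le\dim E_1+m\dim E_k .
$$

Induction completes the proof. ∎

For an integer $p$ with $3\le p\le m$, define

$$
\epsilon(\tau)^2=\min_{1\le k\le p}\ m\,\kappa^{2k+3}(k!)^2p^{-k}\tau^{1-k}. \tag{A.1}
$$

This is nonincreasing in $\tau$. The bound in Lemma A.1 is pointwise, so it may be integrated against the law $\mu_t^\circ$ of any reference target $\pi^\circ\in\mathcal P$. Hence one subspace of $L^2(\mu_t^\circ;\mathbb R^m)$, of dimension at most $m^{4p+1}$, lies within $\epsilon(1-t)$ of the drift $b_t$ of *every* $\pi\in\mathcal P$.

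**Lemma A.3.** The class $\mathcal P$ can be partitioned into at most $\exp(m^{4p+23})$ cells so that, whenever $\pi$ and $\pi'$ share a cell,

$$
\mu_t(|b_t-b_t'|^2)\le C\{\epsilon(1-t)^2+m^{-20}\}\qquad\text{for all }t<1 .
$$

*Proof.* The drifts are Lipschitz, so all the processes $Y$ can be driven by one Brownian motion. Let $\|\cdot\|$ be the $L^2$ norm on that probability space, and put $u_t=b_t(Y_t)$. By (5), $u_t$ is a martingale, and Itô's formula gives $du_t=\nabla b_t(Y_t)\,dB_t$. Therefore

$$
\|u_t-u_{t'}\|\le\kappa^2\sqrt{m|t-t'|}. \tag{A.2}
$$

Let $h=m^{-21}$ and $t_j=jh$. We construct successively finer partitions $\mathcal C_j$, beginning with $\mathcal C_0=\{\mathcal P\}$. In each cell of $\mathcal C_j$, choose a member $\pi^\circ$. Project the drifts $b_{t_j}$ of all members of that cell onto the subspace just described for $\mu_{t_j}^\circ$. These projections have norm at most $C\sqrt m$. They can thus be divided into at most $(Cm^{11})^{m^{4p+1}}$ sets of diameter at most $m^{-10}$. This defines $\mathcal C_{j+1}$. After $m^{21}$ refinements, the number of cells is at most $\exp(m^{4p+23})$.

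Let $\Delta_j$ be the supremum of $\|Y_{t_j}-Y'_{t_j}\|$ over pairs sharing a cell of $\mathcal C_j$, so that $\Delta_0=0$. Suppose that $\pi$ and $\pi'$ share a cell of $\mathcal C_{j+1}$. Comparing both processes with the reference process $Y^\circ$ of the parent cell gives

$$
\|u_{t_j}-u'_{t_j}\|\le2\kappa^2\Delta_j+\|(b_{t_j}-b'_{t_j})(Y^\circ_{t_j})\|
\le2\kappa^2\Delta_j+2\epsilon(1-t_j)+m^{-10}.
$$

By (A.2), the same bound holds throughout $[t_j,t_{j+1})$ after adding $2\kappa^2m^{-10}$. Since $Y-Y'$ is the integral of $u-u'$,

$$
\Delta_{j+1}\le(1+2\kappa^2h)\Delta_j+Ch\{\epsilon(1-t_j)+m^{-10}\}.
$$

Gronwall's inequality and the monotonicity of $\epsilon$ now show that, within a final cell, both $\|Y_t-Y_t'\|$ and $\|u_t-u_t'\|$ are at most $C\{\epsilon(1-t)+m^{-10}\}$. The lemma follows from

$$
\|(b_t-b'_t)(Y_t)\|\le\|u_t-u'_t\|+\kappa^2\|Y_t-Y'_t\|. \qquad ∎
$$

### Proof of Theorem 4

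Let $\mathcal F$ contain one member of each cell, and let $\pi'$ represent the cell containing $\pi$. As in the analysis of diffusion samplers (Chen et al. 2023), Girsanov's theorem gives

$$
D(\mu_t\|\mu_t')\le\frac12\int_0^t\mu_u(|b_u-b_u'|^2)\,du,\qquad 0<t\le1 .
$$

Taking $k=1$ and $k=3$ in (A.1) yields

$$
D(\pi\|\pi')\le Cm\int_0^1\min\{p^{-1},p^{-3}\tau^{-2}\}\,d\tau+Cm^{-20}\le Cm/p^2 .
$$

For $\tau$ as in (6), take $k=\lceil30\log m\rceil$, which is at most $p$. Then $\epsilon(\tau)^2\le m\kappa^33^{-k}\le m^{-20}$, so $\pi'$ also satisfies (7).

It remains to select from $\mathcal F$. For a general candidate $\pi'$, use in parts a and b respectively the losses

$$
-\log\pi'(X)\qquad\text{and}\qquad-\log\mu'_t(Y_t)+\big|(X-Y_t)/\tau-b_t'(Y_t)\big|^2 .
$$

Up to constants not depending on $\pi'$, their expectations are the quantities to be bounded. Their variances are at most $Cm^6$. For the logarithmic terms this follows from the Poincaré inequality, the identity $\nabla\log\mu_t'(y)=b'_t(y)-y/t$, and Lemma A.1. For the squared term, use fourth moments and $\tau\ge1/m$.

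From $n$ independent observations with variance at most $\sigma^2$, a median of means has error at most $C\sigma\sqrt{\log(1/\varepsilon)/n}$ with probability at least $1-\varepsilon$ (Lugosi and Mendelson 2019). Take $n=m^{4p+70}$ and $\varepsilon=e^{-m}/|\mathcal F|$. With probability at least $1-e^{-m}$, all expected losses are then estimated to within $m^{-20}$. The candidate with the smallest estimate has the required property.

Obtain each observation of $X$ from a separate random-walk run of $m^4$ steps. By F2, the whole sample is within $e^{-m}$ in total variation of an exact independent sample. The cost is at most $m^{4p+75}\le N/m$. ∎

### Proof of Theorem 1a

Write $D=D(\pi\|f)$ and $O=\int\min\{f,\pi\}$. The Pinsker and Bretagnolle–Huber inequalities give

$$
O\ge\max\{1-\sqrt{D/2},\ e^{-D}/2\},\qquad\text{so}\qquad-\log O\le C(D+\sqrt D).
$$

By (2), $r(f,a)\ge e^{-|\log\lambda|}O^2$.

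If $q<160$, take $f=\gamma$ and $a=\int e^{-|x|^2/2}dx$. Then $D\le Cm$ and $|\log\lambda|\le Cm$, which suffices.

Otherwise use Section 3.2, so that $\lambda=\pi(X')/f(X')$. A run of $m^4$ steps puts the law of $X'$ within $e^{-m}$ of $\pi$. Under $\pi$, the negative part of $\log(\pi/f)$ has mean at most $\int(f-\pi)_+\le\sqrt{D/2}$. Hence $\pi(|\log(\pi/f)|)\le D+\sqrt{2D}$. Markov's inequality and Theorem 4a finish the proof. ∎

### Proof of the Upper Bound in Theorem 2

We need a comparison with the normal law. Fan, Yuan, and Chen (2023) used a similar comparison for approximate rejection sampling.

**Lemma A.4.** Let $\chi\propto e^{-\psi}\gamma$ on $\mathbb R^d$, where $\|\nabla^2\psi\|_{\rm op}\le\eta\le1/4$. Suppose that

$$
|\nabla\psi(0)|+\eta\big(\sqrt d+\sqrt{\log m}\big)\le\delta/\sqrt{\log m},\qquad 0<\delta\le1 .
$$

Then there is a set $A$, with $\gamma(A)$ and $\chi(A)$ both at least $1-m^{-10}$, on which $|\log(d\chi/d\gamma)|\le C\delta+2m^{-10}$.

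*Proof.* The mode of $\chi$ has norm at most 2. By F1, a centered ball $S$ of radius $C(\sqrt d+\sqrt{\log m})$ has probability at least $1-m^{-11}$ under both laws. On $S$, the function $\psi$ is $C\delta/\sqrt{\log m}$-Lipschitz. Extend it from $S$ to a function $\tilde\psi$ with the same Lipschitz constant. Subtract a constant from both functions so that $\gamma(\tilde\psi)=0$.

Gaussian concentration gives $\gamma(e^{-2\tilde\psi})\le C$ and $\gamma(|\tilde\psi|>C'\delta)\le m^{-24}$ for a suitable $C'$. Put $A=S\cap\{|\tilde\psi|\le C'\delta\}$. Then $\gamma(e^{-\psi})\ge e^{-C'}/2$, and Cauchy–Schwarz gives $\chi(S\setminus A)\le Cm^{-12}$. On $A$, the ratio $d\chi/d\gamma$ varies by a factor of at most $e^{2C'\delta}$, and its $\gamma$-average there is $\chi(A)/\gamma(A)$. ∎

Let $C_1$ be a large constant. If $q\le C_1(\log m)^3$, then F2 already gives the upper bound. Otherwise use Section 3.3, and put

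$$
\eta=\kappa\tau\le C(\log m)^2/q .
$$

Assume that (7) holds. Replacing $\hat\mu_t$ by $\mu_t$ changes the output law by at most $Cm^{-10}$. Outside a set of $\mu_t$-probability $Cm^{-16}$, we have $|b_t(y)-\hat b_t(y)|\le m^{-2}$. Fix such a $y$.

By (5) and (8), $\bar\pi(\nabla\Psi)=\sqrt\tau\{\hat b_t(y)-b_t(y)\}$, which has norm at most $\eta$. The mean of $\bar\pi$ is the negative of this vector. Since $\nabla\Psi$ is $\eta$-Lipschitz, F1 gives

$$
|\nabla\Psi(z)|\le C\eta(\sqrt m+|z|). \tag{A.3}
$$

Let $d=\lfloor c_1/(\eta^2\log m)\rfloor$, with $c_1$ small, and let $M=\lceil m/d\rceil$. Consider first an ideal chain started from $\mathrm N(0,I/2)$. Each step draws a uniformly random orthonormal basis and divides it into $M$ blocks of size at most $d$. It then makes an exact Gibbs update of one uniformly chosen block.

By (A.3), the initial law is at most $e^{Cm}\bar\pi$. Invariance of $\bar\pi$ preserves this bound at every step. By F3 and convexity of $D$, each step multiplies the divergence from $\bar\pi$ by at most $1-1/(2M)$. Thus $CM\log m$ steps give total variation error at most $m^{-10}$.

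The bound $e^{Cm}\bar\pi$ and F1 also show that, at each step, the current state has $|z|\le C\sqrt m$ except with probability $e^{-m}$. Let $H$ be the projection onto the chosen block. It is independent of $z$. For any fixed vector $u$, concentration on the sphere gives

$$
|Hu|\le C\big(\sqrt d+\sqrt{\log m}\big)|u|/\sqrt m
$$

except with probability $m^{-10}$. The conditional law to be sampled is proportional to $e^{-\psi}\gamma$ on the range of $H$, where $\psi(u)=\Psi(z-Hz+u)$. Except with probability $Cm^{-10}$,

$$
|\nabla\psi(0)|\le|H\nabla\Psi(z)|+\eta|Hz|\le C\eta\big(\sqrt d+\sqrt{\log m}\big).
$$

For suitable $c_1$ and $C_1$, Lemma A.4 applies with $\delta=1$. In particular, $\psi$ varies by at most a constant $C_2$ on its set $A$.

Implement the update as follows. Draw $u_0,u_1,\dots$ independently from $\gamma$. For $i=1,2,\dots$, accept $u_i$ with probability $\min\{1,e^{\psi(u_0)-\psi(u_i)-C_2}\}$. Stop at the first acceptance, or return $u_0$ after $C\log m$ trials. If the draws came from $\gamma(\cdot\mid A)$, this would be rejection sampling from $\chi(\cdot\mid A)$ with acceptance probability at least $e^{-2C_2}$. The total variation error of the update is therefore at most $Cm^{-10}\log m$.

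Couple the implemented chain with the ideal one and sum the errors. The total is at most $m^{-5}$, and the number of evaluations is at most

$$
CM(\log m)^2\le C(1+m\eta^2\log m)(\log m)^2\le Cm(\log m)^7/q^2. \qquad ∎
$$

### Proof of Theorem 3a

Apply Theorem 4b with $\min\{q,m\}$ in place of $q$, and suppose that (7) holds. Now $\eta\sqrt m\le C/\log m$. For the values of $y$ considered above, (A.3) shows that Lemma A.4 applies to $\bar\pi$ itself, with $d=m$ and $\delta=C/\sqrt{\log m}$. Integrating over $y$, we find that the density $f$ of (9) satisfies

$$
\pi(S)\le\beta f(S)+Cm^{-10}\quad\text{for every measurable }S,\qquad\beta=1+C/\sqrt{\log m}.
$$

Let $A=\{\pi\le\beta^2f\}$. Taking $S=A^c$ gives $\pi(A^c)\le m^{-9}$.

Let $P$ be the hybrid kernel and $\mathcal E$ its Dirichlet form. On $A\times A$, the integrand in (3) is at least $\beta^{-2}\pi(x)\pi(y)$. Write $h_A$ for the mean of $h$ under $\pi(\cdot\mid A)$. Then F2 gives

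$$
\mathcal E(h)\ge(1-m^{-1})\beta^{-2}\pi(A)\int_A(h-h_A)^2d\pi+cm^{-2}\operatorname{var}_\pi(h).
$$

Put $g_0=g-\pi(g)$. Since $|g_0|\le2$ and $\pi((h-h_A)^2)\le3\operatorname{var}_\pi(h)$,

$$
\pi(g_0h)\le\Big\{\operatorname{var}_\pi(g)\int_A(h-h_A)^2d\pi\Big\}^{1/2}+2\big\{3\pi(A^c)\operatorname{var}_\pi(h)\big\}^{1/2}.
$$

Consequently,

$$
J:=\pi\big(g_0(I-P)^{-1}g_0\big)=\sup_h\{2\pi(g_0h)-\mathcal E(h)\}\le\operatorname{var}_\pi(g)+C/\sqrt{\log m}.
$$

If learning fails, we still have $J\le Cm^2$. This event has probability at most $2e^{-m}$.

By the spectral theorem, a stationary average of length $n$ satisfies

$$
n\operatorname{var}(\bar g)\le2J-\operatorname{var}_\pi(g)+1/n .
$$

Whatever $f$ is, $P$ has norm at most $1-c/m^2$ on centered functions. A burn-in of $\lfloor N/m\rfloor$ steps from $\mathrm N(0,\kappa^{-1}I)$ therefore brings the chain within $N^{-2}$ of stationarity. At least $N(1-3/m)$ evaluations remain for averaging, and the result follows. ∎

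### Properties of the Least Favorable Target

From now on, $\pi$ is the random target (10). Define

$$
\tilde\gamma\propto e^{v|\Phi|^2/2}\gamma,\qquad L=e^{-V-v|\Phi|^2/2},\qquad Z=\tilde\gamma(L),\qquad k(x,y)=\langle\Phi(x),\Phi(y)\rangle .
$$

Then $\pi=L\tilde\gamma/Z$, $\mathbb EL(x)=1$, and $\mathbb E[L(x)L(y)]=e^{vk(x,y)}$. The probability measure $\tilde\gamma$ is rotation invariant, and

$$
\tilde\gamma(|x|<\sqrt m/4)\le\gamma(|x|<\sqrt m/4)\le e^{-m/2}. \tag{A.4}
$$

Let $\rho$ be the inner product of two independent uniform unit vectors. Its even moments are at most those of $\mathrm N(0,1/m)$. Since $20q\le\ell\le21\sqrt m$,

$$
\mathbb E\rho^{4\ell}\le(4\ell/m)^{2\ell}\le m^{-4\ell/5}\le N^{-16},\qquad\mathbb Ee^{2v\rho^2}\le2. \tag{A.5}
$$

**Lemma A.5.** If $c_0$ is small enough, then with probability at least $.98$,

$$
\pi\in\mathcal P,\qquad Z\ge1/2,\qquad\iint k^2\,d\pi\,d\pi\le N^{-6}.
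$$

If $v$ exceeds a sufficiently large constant $v_0$, then with probability at least $.97$ these statements hold together with $\pi(V\le-v/2)\ge.9$.

*Proof.* For unit vectors $x$ and $e$, put $\omega(u)=(x+ue)/|x+ue|$. At $u=0$ we have $\omega'\perp\omega$, $|\omega'|\le1$, and $|\omega''|\le3$.

The first derivative of $\omega^{\otimes\ell}$ is a sum of $\ell$ orthogonal tensors of norm at most 1. The second is a sum of $\ell$ tensors of norm at most 3, plus twice a sum of $\binom\ell2$ orthogonal tensors of norm at most 1. Hence the derivatives of orders 0, 1, and 2 have norm at most $5\ell$. They are also $C\ell^3$-Lipschitz in $(x,e)$.

By Dudley's entropy bound, the supremum of their absolute inner products with $G$ has mean at most

$$
C\ell+C\int_0^{10\ell}\sqrt{m\log(C\ell^3/\varepsilon)}\,d\varepsilon\le C\ell\sqrt{m\log\ell}.
$$

The function $(x/|x|)^{\otimes\ell}$ is homogeneous of degree zero, and $V$ vanishes for $|x|\le\sqrt m/8$. The product rule therefore gives

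$$
\mathbb E\sup_x\|\nabla^2V(x)\|_{\rm op}\le C\frac{\sqrt v}{m}\,\ell\sqrt{m\log\ell}=C\sqrt{c_0}.
$$

For small $c_0$, this supremum is at most $1-\kappa^{-1}$ with probability at least $.99$. In that case $\pi\in\mathcal P$.

Under $\tilde\gamma\otimes\tilde\gamma$ we have $|k|\le|\rho|^\ell\le\rho^2$. Cauchy–Schwarz and (A.5) give

$$
\operatorname{var}(Z)\le v\,\mathbb E\big[|\rho|^\ell e^{v\rho^2}\big]\le2vN^{-4},\qquad
\mathbb E\Big[Z^2\iint k^2\,d\pi\,d\pi\Big]\le\mathbb E\big[\rho^{2\ell}e^{v\rho^2}\big]\le2N^{-8}.
$$

Since $N\ge m^2$, the first assertion follows.

When $|\Phi(x)|=1$, weighting by $L(x)$ changes the law of $V(x)$ to $\mathrm N(-v,v)$. Thus

$$
\mathbb E[Z\,\pi(V>-v/2)]\le e^{-v/8}+e^{-m/2}.
$$

Markov's inequality gives the second assertion. ∎

We regard a learner as defined for every sequence of answers, extending it arbitrarily if necessary. Each evaluation reveals the linear functional $\langle G,\Phi(x)\rangle$, and derivatives reveal further linear functionals. Let $\mathcal H$ be the history of the learning phase, including the random numbers it used. Let $\Pi$ be the orthogonal projection onto the span of the tensors observed in that phase.

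The following fact is standard. Zhang, Zhang, Qi, and Lin (2026) used related posterior-mean arguments for optimization with exact values.

**Lemma A.6.** Suppose that at most $n$ functionals are observed. Given $\mathcal H$, the tensor $G$ is normal with mean $\Pi G$ and covariance $I-\Pi$. Moreover, $\mathbb E|\Pi G|^2\le n$. If at most $n'$ further functionals enlarge $\Pi$ to $\Pi'$, then $\mathbb E|(\Pi'-\Pi)G|^2\le n'$.

*Proof.* Orthonormalize the observed tensors in order. Each new unit vector is determined by the past and is orthogonal to its predecessors. By induction, the corresponding coordinate of $G$ is conditionally standard normal, and so is the unobserved component. Each observation thus adds at most 1 to the expected squared norm of the projection. ∎

### Proof of Theorem 1b

At most $Nm^3\le N^{5/2}$ functionals are observed. For a uniform unit vector $\omega$, the second-moment matrix of $\omega^{\otimes\ell}$ has Frobenius norm $(\mathbb E\rho^{2\ell})^{1/2}\le N^{-4}$. Hence, for every possible $\Pi$, the mean of $|\Pi\omega^{\otimes\ell}|^2$ is at most $N^{5/4}N^{-4}\le1/16$.

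The map $\omega\mapsto|\Pi\omega^{\otimes\ell}|$ is $\sqrt\ell$-Lipschitz. Concentration on the sphere and (A.4) show that

$$
S=\{|x|<\sqrt m/4\}\cup\{|\Pi\Phi(x)|>1/2\}
$$

satisfies $\tilde\gamma(S)\le3e^{-cm/\ell}\le3e^{-2v}$, for small $c_0$.

We bound $\sqrt Z\int\sqrt{f\pi}=\int\sqrt{fL\tilde\gamma}$ in two parts. On $S$, two applications of Cauchy–Schwarz give

$$
\mathbb E\int_S\sqrt{fL\tilde\gamma}\le\mathbb E\big[\{\tilde\gamma(S)\,\tilde\gamma(L^2)\}^{1/4}\big]\le(3e^{-2v}e^v)^{1/4}.
$$

For $x\notin S$, the variable $\log L(x)$ is normal given $\mathcal H$, with variance $v(1-|\Pi\Phi(x)|^2)\ge3v/4$. Therefore

$$
\mathbb E\big[\sqrt{L(x)}\mid\mathcal H\big]\le e^{-3v/32}\sqrt{\mathbb E[L(x)\mid\mathcal H]} .
$$

Both $f$ and $S$ are determined by $\mathcal H$, so Cauchy–Schwarz gives

$$
\mathbb E\int_{S^c}\sqrt{fL\tilde\gamma}\le e^{-3v/32}\,\mathbb E\sqrt{\mathbb E[Z\mid\mathcal H]}\le e^{-3v/32}.
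$$

Combine these bounds with (3), Markov's inequality, and Lemma A.5. With probability at least $.97$, both $\pi\in\mathcal P$ and $\alpha(f)\le Ce^{-3v/16}$. Some fixed value of $G$ has conditional probability at least this large, which proves the result. ∎

### Proof of the Lower Bound in Theorem 2

The bound is trivial for $v\le v_0$ if $c$ is small, so assume that $v>v_0$. Let

$$
A=\{x:V(x)\le-v/2,\ |\langle\Pi G,\Phi(x)\rangle|\le\sqrt v/4\}.
$$

The second-moment matrix of $\Phi$ under $\pi$ has squared Frobenius norm $\iint k^2\,d\pi\,d\pi$. On the event of Lemma A.5, it follows that

$$
\pi\big(\langle\Pi G,\Phi\rangle^2\big)\le N^{-3}|\Pi G|^2 .
$$

By Lemma A.6, $|\Pi G|^2\le100N$ with probability at least $.99$. So with probability at least $.96$, both $\pi\in\mathcal P$ and $\pi(A)\ge.8$.

If (4) holds, the returned point $X$ therefore lies in $A$ with probability at least $(.96-.25)(.8-.25)>1/3$. Evaluate $U$ once more, at $X$, and let $\Pi'$ be the final projection. When $X\in A$,

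$$
|(\Pi'-\Pi)G|\ge|\langle G,\Phi(X)\rangle-\langle\Pi G,\Phi(X)\rangle|\ge\sqrt v/4 .
$$

Lemma A.6 now gives $K+1\ge v/48$. ∎

### Proof of Theorem 3b

Let $\varepsilon$ be the supremum of the mean squared errors. We may assume that $v>v_0$ and $\varepsilon\le.01$, since otherwise the bound is trivial. Put

$$
A=\{V\le-v/2\},\qquad T=\int_A\Phi\,d\pi,\qquad\hat T=\int_A\Phi\,d\hat\pi .
$$

Fix $G$ in the event of Lemma A.5. Then $|T|^2\le\iint|k|\,d\pi\,d\pi\le N^{-3}$.

To control $\hat T-T$ using bounded functions, we follow the usual proof of the little Grothendieck inequality. Let $W$ be an independent copy of $G$, and put

$$
g_W=1_A\,|\Phi|\operatorname{sign}\langle W,\Phi\rangle .
$$

Then $|g_W|\le1$ and $\mathbb E_W[Wg_W(x)]=c_2\,1_A(x)\Phi(x)$, where $c_2>1/\sqrt2$ is the mean absolute value of a standard normal variable. Bessel's inequality gives

$$
|\hat T-T|^2\le2\,\mathbb E_W\big[(\hat\pi(g_W)-\pi(g_W))^2\big].
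$$

Hence $\mathbb E[|\hat T-T|^2\mid G]\le2\varepsilon$.

By Markov's inequality, there is positive probability that the event of Lemma A.5 occurs together with

$$
\hat\pi(A)\ge1/2,\qquad|\hat T-T|^2\le20\varepsilon,\qquad|\Pi G|^2\le10N .
$$

The tensor $\hat T$ lies in the range of $\Pi$, and on this event $\sqrt v\,\langle G,\hat T\rangle=\int_AV\,d\hat\pi\le-v/4$. Therefore

$$
v/16\le|\Pi G|^2|\hat T|^2\le10N(2N^{-3}+40\varepsilon),
$$

which gives $N\varepsilon\ge cv$. ∎
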